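# Infinite-Horizon Filtering for Non-Markovian Quantum Systems with a White-Noise Floor: The Sharp Memory Threshold $t^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A whitening quantum filter replaces colored noise by finitely many damped oscillators. This paper determines how fast the noise correlations must decay for such a filter to remain accurate forever. We consider a finite-dimensional, continuously monitored system driven by vacuum Gaussian noise. The matrix spectrum of the noise has a positive white floor, and the coupling operators satisfy an algebraic observability condition. Suppose that the colored part of the correlation function has a square-integrable derivative and is $O(t^{-a})$ with $a>3/2$. Then the filter forgets its initial state, at every coupling strength and under every bounded Hamiltonian feedback law. If the model spectrum obeys the same bounds, the mean error of a correctly initialized filter is at most a power of the spectral error, uniformly in time. For zero-temperature Ohmic noise with such a floor, $O(\log^2(1/\varepsilon))$ oscillators give accuracy $\varepsilon$ at all times. The case $a=3/2$ is different. We construct a three-level system with multi-component noise that satisfies all the other hypotheses and never forgets its initial state. No rational spectrum with a white floor approximates it uniformly in time.

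**Keywords:** Non-Markovian quantum systems; Whitening quantum filter; Filter stability; Spectral factorization; Quantum colored noise.

## 1 Introduction

Quantum filtering theory estimates the state of a system driven by white noise [2]. To treat colored noise, Xue, Nguyen, James, Shabani, Ugrinovskii and Petersen [1] couple the principal system to a linear ancillary system and filter the resulting Markovian model. Their whitening filter is exact for rational spectra. Other spectra have to be approximated, and in their application to an experiment the steady state is computed from a fitted spectrum. A filter, however, runs indefinitely. One therefore needs to know whether a small error in the spectrum remains small over an infinite horizon.

The error bounds available for ancillary, or pseudomode, models grow with the horizon [3,4,5], and so do the resulting numbers of oscillators [6,7]. Huang et al. [8] recently approximated the correlation function itself with a horizon-independent number of exponentials, but the passage from correlation functions to states still costs a factor that grows with time. Long-time results are known at weak coupling [9], and uniqueness of the steady state has been studied for a fixed pseudomode model [10]. For Markovian quantum filters, van Handel [11] related stability to observability, and the fidelity between two filters is a submartingale [12,13]. Tsang [14] expressed the cost of model mismatch as a relative entropy. To our knowledge, none of these results gives a time-uniform bound for a whitening filter at strong coupling.

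In this paper we prove such a bound and locate the decay rate at which it fails. We assume that the system is finite-dimensional, that the noise has an arbitrarily weak white floor, and that the coupling operators satisfy Assumption 2 below.

* For spectra in a class whose correlations decay faster than $t^{-3/2}$, Theorem 4 gives polynomial forgetting and a time-uniform Hölder bound on the effect of a wrong spectrum. It allows noncommuting couplings of any strength and arbitrary bounded Hamiltonian feedback.
* At decay $t^{-3/2}$, Theorem 12 gives a time-invariant system with multi-component noise for which forgetting fails and every rational model with a white floor has a long-run error of order one.

The main step is to factorize the colored spectrum *together with* its white floor. The state of the ancilla is then a linear image of past unmonitored emissions. The conditional number of these emissions can be bounded even when the filter uses the wrong model.

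Several ideas have classical precedents. That stability and tightness give infinite-horizon approximation is due to Budhiraja and Kushner [15]. At the exponent $3/2$, the tail integral of the correlation function stops being square integrable. Square summability is also the uniqueness threshold for chains of infinite order [16,17], and the same exponent occurs in the urn model of [18].

The paper is organized as follows. Section 2 reviews the filtering model. Section 3 proves the infinite-horizon theorem, and Section 4 applies it. Section 5 constructs the system at the threshold. Conclusions are given in Section 6.

## 2 A brief review of the filtering model

### 2.1 Quantum colored noise with a white floor

The principal system has Hilbert space $\mathbb C^d$. It is probed through an operator $L$, and homodyne detection gives a record $Y$ with filtration $\mathcal Y_t$. Its Hamiltonian $H_t$ is any progressively measurable function of the record with $\|H_t\|\le H_{\max}$. We call this function a *feedback law*.

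The unmonitored environment is in its vacuum state and interacts through $\mathrm i\sum_{j=1}^q(c_j^\dagger z_j-z_j^\dagger c_j)$. Here the $z_j$ are principal operators and
$$[c_j(t),c_k^\dagger(s)]=\delta_{jk}\,\delta(t-s)+C_{jk}(t-s).$$
The noise spectrum is $I+S(\omega)$, where $S(\omega)=\int C(t)e^{\mathrm i\omega t}\mathrm dt$ is Hermitian.

**Definition 1.** For $r>1/2$, $M>0$ and $0<\kappa\le1$, the class $\mathcal S(r,M,\kappa)$ consists of all $S$ such that
$$\int_{\mathbb R}\Big((1+|t|)^{2r}|C(t)|^2+|\dot C(t)|^2\Big)\mathrm dt\le M^2,\qquad I+S(\omega)\ge\kappa I. \tag{1}$$
A member of such a class is *rational* if its entries are rational functions.

If $\dot C\in L^2$ and $C(t)=O(|t|^{-a})$, the integral is finite for $r<a-1/2$. Thus we may take $r>1$ when $a>3/2$.

Suppose that a colored noise with spectrum $S_0\ge0$ acts through an operator $z_0$, as in [1], and that $z_0$ is also damped by unmonitored white noise at a rate $\gamma_0>0$. This is the case $z_1=\sqrt{\gamma_0}z_0$, $S_{11}=S_0/\gamma_0$. Since $M$ is arbitrary, $\gamma_0$ may be arbitrarily small. Further Markovian losses are components whose rows in $S$ vanish.

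**Assumption 2.** The products $Z_1^\dagger Z_2$, where $Z_1$ and $Z_2$ are possibly empty words in $z_1,\dots,z_q$, span all $d\times d$ matrices.

This holds for a qubit with $z_1\propto\sigma_-$, and for any system subject to depolarizing noise at a positive rate. Some such condition is needed, because pure dephasing conserves populations.

### 2.2 The conditional state

Let $Q$ be the law under which $Y$ is a Wiener process. Put $\mathcal D[J]X=JXJ^\dagger-\frac12\{J^\dagger J,X\}$ and
$$\mathcal L_t=-\mathrm i[H_t,\cdot]+\mathcal D[L]+\textstyle\sum_j\mathcal D[z_j].$$
When $S=0$, the unnormalized conditional state solves $\mathrm dX=\mathcal L_tX\,\mathrm dt+(LX+XL^\dagger)\mathrm dY$ [2].

For general $S$, Wick's theorem gives the unnormalized conditional state $\varrho_S(t)$ as a series. One inserts any number of pairs into the propagator of this equation and integrates over their times. A pair at times $s<u$ is one of
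$$\begin{array}{lll} C_{jk}(u-s):& X\mapsto z_kX\ \text{ at }s,& X\mapsto[X,z_j^\dagger]\ \text{ at }u,\\[2pt] \overline{C_{jk}(u-s)}:& X\mapsto Xz_k^\dagger\ \text{ at }s,& X\mapsto[z_j,X]\ \text{ at }u.\end{array} \tag{2}$$
On a finite interval the propagator is almost surely bounded. The term with $n$ pairs is therefore bounded by $c^{n+1}/n!$ for a finite random $c$, and the series depends continuously on $C$ in the uniform norm.

The filter is $\hat\rho_S=\varrho_S/\operatorname{tr}\varrho_S$. The physical law of the record has density $\operatorname{tr}\varrho_S(t)$ with respect to $Q$ on $\mathcal Y_t$.

### 2.3 Augmented models and whitening filters

Let $\mathfrak k$ be a finite-dimensional Hilbert space. On its Fock space, $a(f)$ denotes an annihilation operator and $N$ the number operator. We write $\Gamma$ and $\mathrm d\Gamma$ for the second quantizations of contractions and generators. Suppose that $F+F^\dagger=-\sum_j|e_j\rangle\langle e_j|$, and let $h_j,g_j\in\mathfrak k$. Consider
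$$\mathrm dX=(\mathcal L_t+\mathcal L_a+\mathcal I)X\,\mathrm dt+(LX+XL^\dagger)\mathrm dY, \tag{3}$$
where
$$\mathcal L_aX=\mathrm d\Gamma(F)X+X\mathrm d\Gamma(F)^\dagger+\textstyle\sum_j a(e_j)Xa^\dagger(e_j),$$
$$\mathcal IX=\textstyle\sum_j\big(z_j[a^\dagger(h_j),X]+[X,a(h_j)]z_j^\dagger+[a(g_j)X,z_j^\dagger]+[z_j,Xa^\dagger(g_j)]\big).$$
We use two choices for which the generator has Lindblad form. For $g_j=h_j$, equation (3) is the linear form of the whitening filter of [1]. For $g_j=h_j+\nu e_j$ with $0<\nu\le1$, the output field of the ancilla also drives the principal system.

Equation (3) is the limit of finite-dimensional equations. Compress the coupling $\sum_j(z_ja^\dagger(h_j)-z_j^\dagger a(h_j))$ to the subspace $\{N\le n\}$, which the remaining terms preserve. Damping lowers $N$, and the commutator of the coupling with $(N+1)^k$ has order $(N+1)^{k-1/2}$. Hence all moments of $N$ grow at most exponentially in $Q$-mean, uniformly in $n$. The truncation acts only on $\{N=n\}$, so Duhamel's formula gives convergence, with
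$$\mathbb E_Q\|X_t-X_t^{(n)}\|_1\le c_tn^{-1/2}. \tag{4}$$
Here the initial state has finite moments, and $c_t$ does not depend on the feedback law.

The next lemma is a conditional form of the equivalence principle of [3].

**Lemma 3.** If $C_{jk}(t)=\langle g_j,e^{Ft}h_k\rangle$ for $t\ge0$ and the ancilla starts in the vacuum, then $\operatorname{tr}_aX_t=\varrho_S(t)$.

*Proof.* Expand (3) in powers of $\mathcal I$. Move each factor $a(g_j)$ backward in time using $a(f)e^{t\mathcal L_a}X=e^{t\mathcal L_a}(a(e^{F^\dagger t}f)X)$. It either reaches the vacuum and vanishes, or contracts with an earlier $[a^\dagger(h_k),\cdot]$ and gives $C_{jk}$. The factors $a^\dagger(g_j)$ are treated in the same way. A term with an uncontracted ancilla commutator has zero partial trace. What remains is the series (2). $\square$

We may therefore analyze a whitening filter in any realization of its spectrum.

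## 3 Whitening filters over an infinite horizon

### 3.1 The main estimate

Let the true system have colored spectrum $S$, and let it start at a time $t_0\le0$ in a product of an arbitrary principal state and the vacuum. A filter built for $S'$ starts at time $0$, also from an arbitrary principal state and the vacuum. It receives the true record and uses the same $H_t$.

**Theorem 4.** *Suppose that Assumption 2 holds, $r>1$ and $0<\beta<r-1$. There is a constant $K$, depending only on $z_j$, $L$, $H_{\max}$, $r$, $M$, $\kappa$ and $\beta$, with the following property. For all $S,S'\in\mathcal S(r,M,\kappa)$, every feedback law and every $t\ge0$,*
$$\mathbb E\,\|\hat\rho_S(t)-\hat\rho_{S'}(t)\|_1\le K\Big(\|S-S'\|_{L^2}^{\beta/(1+\beta)}+(1+t)^{-\beta}\Big). \tag{5}$$
*The expectation is taken under the true law of the record. The last term can be omitted if $t_0=0$ and the initial states agree.*

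The proof is given in Section 3.5, after four lemmas. Fix $\beta_1\in(\beta,r-1)$, $r'<r$ and $p>1$ such that $2r'-p-1>2\beta_1$. In this section, $c$ denotes positive constants that depend only on the quantities listed in the theorem, unless a lemma introduces further parameters. In particular, they do not depend on the number of oscillators. We write $\mathbb E^s$ for conditional expectation given $\mathcal Y_s$.

### 3.2 A spectral factorization that includes the floor

Put $\gamma=\kappa/2$ and $\nu=\sqrt{1-\gamma}$. Then $\nu^2I+S\ge\gamma I$.

**Lemma 5.** For each $S\in\mathcal S(r,M,\kappa)$ there is a matrix function $\xi$ on $[0,\infty)$ such that
$$C(t)=\nu\,\xi(t)+\int_0^\infty\xi(x)^\dagger\xi(x+t)\,\mathrm dx,\qquad t>0. \tag{6}$$
These functions form a compact set in $L^2((1+x)^{2r'}\mathrm dx)$, and $\|\xi-\xi'\|_{L^2}\le c\|S-S'\|_{L^2}$. If $S$ is rational, then $\xi$ is an exponential polynomial.

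*Proof.* Constant matrices and Fourier transforms of functions in $L^2((1+|t|)^{2r'}\mathrm dt)$ generate a Banach algebra. Rational functions are dense in it, and the projection $P_+$ onto transforms of functions supported in $t>0$ is bounded. In such an algebra, a uniformly positive definite element has a factorization $\Theta^\dagger\Theta$ with $\Theta$ and $\Theta^{-1}$ causal elements of the algebra. It is unique once $\Theta(\infty)>0$ is required [19, Chapters II and V].

Apply this to $\nu^2I+S$ and write $\Theta=\nu I+\hat\xi$. This gives (6). By the inverse function theorem, $\Theta$ depends smoothly on $S$, with derivative
$$\dot\Theta=P_+\big[(\Theta^\dagger)^{-1}\dot S\,\Theta^{-1}\big]\Theta.$$
The class $\mathcal S(r,M,\kappa)$ is compact in the algebra by Rellich's theorem, which proves compactness. It is also convex, and $\Theta^{\pm1}$ are uniformly bounded on it. Integrating the derivative along a segment gives the Lipschitz bound. For rational $S$, the identity $\Theta=(\Theta^\dagger)^{-1}(\nu^2I+S)$ continues $\Theta$ meromorphically to the Riemann sphere, so $\Theta$ is rational. $\square$

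Until the last step of Section 3.5, let $S$ and $S'$ be rational, and put $\epsilon=\|\xi-\xi'\|_{L^2}$.

Let $T_tf=f(\cdot+t)$ on $L^2(\mathbb R_+;\mathbb C^q)$. Let $\mathfrak k$ be the finite-dimensional span of all shifts of the columns $\xi_j$ and $\xi_j'$. On $\mathfrak k$ take $F=\mathrm d/\mathrm dx$, and define $e_j$ by $\langle e_j,f\rangle=f_j(0)$. By (6), Lemma 3 applies with $h_j=\xi_j$ and $g_j=\xi_j+\nu e_j$, and likewise for $\xi'$. Both filters now act on
$$\mathfrak h=\mathbb C^d\otimes\mathrm{Fock}(\mathfrak k)\ \subset\ \mathfrak h_\infty=\mathbb C^d\otimes\mathrm{Fock}(L^2(\mathbb R_+;\mathbb C^q)).$$
Denote the propagators of (3) for the two spectra by $\Phi_{t,s}$ and $\Phi'_{t,s}$.

The unmonitored jump operators of the first model and its generator between jumps are
$$J_{0j}=a(e_j)+\nu z_j,\qquad J_{1j}=\sqrt\gamma\,z_j,$$
$$G_t=-\mathrm iH_t-\tfrac12L^\dagger L+\mathrm d\Gamma(F)+\textstyle\sum_j\big(z_ja^\dagger(\xi_j)-z_j^\dagger a(\xi_j+\nu e_j)-\tfrac12z_j^\dagger z_j\big).$$
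Let $R_{t,s}$ solve $\mathrm dR=(G_t\mathrm dt+L\,\mathrm dY)R$. Let $\mathfrak F$ be the Fock space of the unmonitored output channels, with annihilation densities $b_i(u)$. Define $V_{t,s}\psi\in\mathfrak h\otimes\mathfrak F$ by taking its component with quanta in channels $i_1,\dots,i_n$ at times $u_1<\dots<u_n$ to be
$$R_{t,u_n}J_{i_n}\cdots J_{i_1}R_{u_1,s}\psi.$$
Then
$$\Phi_{t,s}X=\operatorname{tr}_{\mathfrak F}V_{t,s}XV_{t,s}^\dagger,\qquad \mathbb E_Q^s\|V_{t,s}\psi\|^2=\|\psi\|^2,\qquad b_i(u)V_{t,s}=V_{t,u}J_iV_{u,s}.$$
In particular, $\mathbb E_Q^s\|\Phi_{t,s}X\|_1\le\|X\|_1$ for Hermitian $X$. These maps extend by continuity to states without finite moments. Mixed states are handled by purification.

The operator $a(f)$ commutes with $L$ and with every $J_i$, and $[a(f),G_t]=a(F^\dagger f)+\sum_j\langle f,\xi_j\rangle z_j$. Let $\mathbf a\psi\in\mathfrak k\otimes\mathfrak h$ be the vector whose component along $f$ is $a(f)\psi$. Variation of constants gives the identity on which the proof rests:
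$$\mathbf aV_{t,s}\psi=(T_{t-s}\otimes V_{t,s})\,\mathbf a\psi+\gamma^{-1/2}\sum_j\int_s^tT_{t-u}\xi_j\otimes b_{1j}(u)V_{t,s}\psi\,\mathrm du. \tag{7}$$

### 3.3 Moment bounds for a mismatched filter

Define an operator on $L^2(\mathbb R_+;\mathbb C^q)$ by
$$\Xi v=\int_0^\infty(1+x)^{p/2}\xi(\cdot+x)v(x)\,\mathrm dx.$$
Its Hilbert–Schmidt norm satisfies
$$\|\Xi1_{[R,\infty)}\|_{\rm HS}^2\le\int_R^\infty(1+y)^{p+1}|\xi(y)|^2\mathrm dy\le c(1+R)^{p+1-2r'}. \tag{8}$$
This is where $r>1$ is used. By Lemma 5, the operators $\Xi$ form a compact family. Choose increasing finite-rank projections $P_n\to I$ with $\|(I-P_n)\Xi\|^2\le2^{-n}$ for the whole family, and set $B^2=I+\sum_{n\ge1}(I-P_n)$.

Sum over $n$ the smaller of $2^{-n}$ and the bound (8). This loses only a logarithm, so
$$\|BT_R\Xi\|^2\le\|B\Xi1_{[R,\infty)}\|^2\le c(1+R)^{-2\beta_1}. \tag{9}$$
The first inequality holds because $T_R\Xi v=\Xi\tilde v$, where $\tilde v$ is supported in $[R,\infty)$ and $\|\tilde v\|\le\|v\|$. The ranges of $\Xi$ and $\Xi'$ span $\mathfrak k$, so $B$ is defined on $\mathfrak k$.

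Let $\mathcal W_R$ be the quadratic form $\|(BT_R\otimes I)\mathbf a\psi\|^2$, and let $\mathcal W=\mathcal W_0=\mathrm d\Gamma(B^2)\ge N$. Bounded spectral subspaces of $\mathcal W$ are finite-dimensional. Hence the states on $\mathfrak h_\infty$ with $\operatorname{tr}\alpha\mathcal W\le m$ form a compact set in trace norm, and this set does not depend on the model.

Call a law of the record *admissible* if $Y$ is a Wiener process plus a drift bounded by $2\|L\|$. The law generated by any of our models is admissible. So is a law that follows one model until a given time and another model afterwards.

**Lemma 6.** Let $\sigma_t$ be either filter, started with the ancilla in the vacuum. Under every admissible law:

(a) $\mathbb E\operatorname{tr}\sigma_t\mathcal W_R\le c(1+R)^{-2\beta_1}$.

(b) If the filter starts no later than $s$ and $t\ge s+R$, then $\operatorname{tr}\sigma_t\mathcal W\le U+U'$ with $U,U'\ge0$, $\mathbb E^sU\le c$ and $\mathbb EU'\le c(1+R)^{-2\beta_1}$.

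Let $\alpha_t$ be either filter, started at time $s$ in a state $\alpha$ with finite moments. Then:

(c) Under its own law, $\mathbb E^s\operatorname{tr}\alpha_t\mathcal W\le2\operatorname{tr}\alpha\mathcal W_{t-s}+c$ and $\mathbb E^s\operatorname{tr}\alpha_tN\le2\operatorname{tr}\alpha N+c$.

(d) $\mathbb E_Q^s\|(\Phi_{t,s}-\Phi'_{t,s})\alpha\|_1\le c\,\epsilon\,(t-s)(1+\operatorname{tr}\alpha N)^{1/2}$.

*Proof.* Let $\Psi_t=V\psi$ be the purified filter, let $\Lambda_t=\|\Psi_t\|^2$, and write $\langle O\rangle_t=\langle\Psi_t,O\Psi_t\rangle/\Lambda_t$. Let $\mathsf n[u,t]$ count the quanta in the channels $1j$ during $[u,t]$. We claim that under every admissible law
$$\mathbb E^u\langle\mathsf n[u,t]\rangle_t\le c(t-u). \tag{10}$$

Put $\Lambda_t^+=\langle\Psi_t,e^{\mathsf n[u,t]}\Psi_t\rangle$. This is the trace of the solution of (3) when the terms $J_{1j}XJ_{1j}^\dagger$ are multiplied by $e$ after time $u$. Itô's formula gives
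$$\mathrm d\log\Lambda=m\,\mathrm dY-\tfrac12m^2\mathrm dt,\qquad \mathrm d\log\Lambda^+=m_+\mathrm dY-\tfrac12m_+^2\mathrm dt+k\,\mathrm dt,$$
where $|m|,|m_+|\le2\|L\|$ and $0\le k\le(e-1)\gamma\sum_j\|z_j\|^2$. Thus $\log(\Lambda^+/\Lambda)$ vanishes at $u$ and has bounded drift. Jensen's inequality gives $\langle\mathsf n[u,t]\rangle_t\le\log(\Lambda_t^+/\Lambda_t)$, which proves (10).

The last term of (7) equals $\gamma^{-1/2}(\Xi\otimes I)v$, where $v_j(x)=(1+x)^{-p/2}b_{1j}(t-x)\Psi_t$. Moreover,
$$\|v\|^2/\Lambda_t=\int_0^\infty p(1+x)^{-p-1}\langle\mathsf n[t-x,t]\rangle_t\,\mathrm dx,$$
with counts beginning at the starting time. Since $p>1$, this has bounded mean by (10).

For a vacuum initial state the first term of (7) vanishes, and (9) proves (a). For (b), split the integral in (7) at $u=s$. The later part has bounded conditional mean by (10). In the earlier part $v$ is supported in $[R,\infty)$, so (9) applies.

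Under the filter's own law, the density $\Lambda_t$ cancels the normalization. The first term of (7) then has mean square $\operatorname{tr}\alpha\mathcal W_{t-s}$ after $B$ is applied, and at most $\operatorname{tr}\alpha N$ without $B$. This proves (c).

Finally, the two generators differ by the commutator with $\sum_j(z_ja^\dagger(\xi_j-\xi_j')-\text{h.c.})$. On a state $\sigma$, this commutator has trace norm at most $c\epsilon(1+\operatorname{tr}\sigma N)^{1/2}$. Duhamel's formula and (c) give (d). $\square$

### 3.4 Merging of two filters

We first show that the record and the augmented system together cannot keep two initial states perfectly distinguishable.

**Lemma 7.** For each compact set $\mathcal K$ of states on $\mathfrak h_\infty$, there are $\tau,c_*>0$ such that
$$\mathbb E_Q^s\|\Phi_{s+\tau,s}(\alpha-\alpha')\|_1\le2-c_*.$$
This holds for all rational models in the class, all feedback laws, all $s$, and all $\alpha,\alpha'\in\mathcal K$ supported in $\mathfrak h$.

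*Proof.* We construct a bounded operator on the unmonitored outputs that has a nonzero matrix element between the two evolved states.

*Choice of test operators.* Purify the states as $\psi=\alpha^{1/2}$ and $\psi'=\alpha'^{1/2}$. These vectors range over a compact set. Let $D(\varphi)=e^{a^\dagger(\varphi)-a(\varphi)}$. By Assumption 2, the operators $Z_1^\dagger Z_2\otimes D(\varphi)$, with $Z_1,Z_2$ words in the $J_{1j}$ and $\varphi$ compactly supported, have a weakly dense span.

By compactness there are therefore $c_0>0$ and a finite list of quadruples $(Z_1,Z_2,\varphi,U)$, with $U$ a contraction on the purifying system, such that for each pair of states one quadruple satisfies
$$|\langle Z_1\psi',(D(\varphi)\otimes U)Z_2\psi\rangle|\ge2c_0. \tag{11}$$
Let all these $\varphi$ be supported in $[0,\tau_1]$.

*Realizing $D(\varphi)$.* Write $V=V_{s'+\tau_1,s'}$. The definition of $J_{0j}$ and (7) give
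$$\Big(b_{0j}(u)-\tfrac{\nu}{\sqrt\gamma}b_{1j}(u)\Big)V=Va(T_{u-s'}^\dagger e_j)+\gamma^{-1/2}\sum_k\int_{s'}^u\xi_{jk}(u-w)b_{1k}(w)\,\mathrm dw\,V.$$
Multiply by $\overline{\varphi_j(u-s')}$, sum over $j$ and integrate. We obtain $Va(\varphi)=b(\tilde\varphi)V$ for a deterministic output wave function $\tilde\varphi$. Since $\|\xi\|_{L^1}\le c$, we have $\|\tilde\varphi\|\le c\|\varphi\|$. Normal ordering now gives
$$\mathbb E_Q^{s'}\langle V\chi',D_{\rm out}(\tilde\varphi)V\chi\rangle=e^{(\|\varphi\|^2-\|\tilde\varphi\|^2)/2}\langle\chi',D(\varphi)\chi\rangle, \tag{12}$$
where $D_{\rm out}$ is the displacement operator on $\mathfrak F$. For finite-particle vectors $\chi,\chi'$ all the sums involved are finite. The general case follows by continuity.

*Realizing the words.* We claim that
$$\mathbb E_Q^s\|(R_{s+\ell,s}-I)\chi\|^2\to0\quad\text{as }\ell\to0, \tag{13}$$
uniformly over the models and over $\chi$ in a fixed compact set. The map $R$ is a contraction in mean square, and more precisely
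$$\mathbb E_Q^s\|R_{s+\ell,s}\chi\|^2+\sum_i\mathbb E_Q^s\int_s^{s+\ell}\|J_iR_{u,s}\chi\|^2\mathrm du=\|\chi\|^2. \tag{14}$$
It thus suffices to prove $\mathbb E_Q^s\langle\chi,R_{s+\ell,s}\chi\rangle\to\|\chi\|^2$ for $\chi$ with at most a fixed number of quanta.

Use Duhamel's formula around $\Gamma(T_\ell)$. The stochastic integral has mean zero. The terms containing $a(\xi_j)$ or $a^\dagger(\xi_j)$ can be moved onto the left vector and contribute $O(\ell)$, as do the bounded terms. The terms containing $a(e_j)=J_{0j}-\nu z_j$ contribute $O(\sqrt\ell)$ by (14). Finally, $\Gamma(T_\ell)\to I$ strongly on $\mathfrak h_\infty$, hence uniformly on compact sets. This proves (13).

For a word $Z$ of length $n$, let $\eta_Z$ be the output vector that equals $n!/\ell^n$ on the ordered simplex in $[s,s+\ell]^n$, with the channel labels of $Z$. For the empty word, take the vacuum. Then $\langle\eta_Z|V_{s+\ell,s}\psi$ is the average over the simplex of $RJR\cdots JR\,\psi$. By telescoping and (13), it tends to $Z\psi$ in mean square, uniformly. Fix $\ell$ so small that this replacement changes the mean of the matrix element in (11) by at most $c_0$.

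*Conclusion.* Put $\tau=\ell+\tau_1$ and $O=|\eta_{Z_1}\rangle\langle\eta_{Z_2}|\otimes D_{\rm out}(\tilde\varphi)\otimes U$. By (11) and (12),
$$|\mathbb E_Q^s\langle V_{s+\tau,s}\psi',OV_{s+\tau,s}\psi\rangle|\ge c_1\|O\|$$
for a uniform $c_1>0$. The operator $O$ acts only on systems that are traced out. Uhlmann's theorem therefore gives $\mathbb E_Q^s\mathsf F(\Phi\alpha,\Phi\alpha')\ge c_1$, where $\mathsf F(X,X')=\|X^{1/2}X'^{1/2}\|_1$. For positive operators, the Fuchs–van de Graaf inequality [20] reads
$$\|X-X'\|_1^2+4\mathsf F(X,X')^2\le(\operatorname{tr}X+\operatorname{tr}X')^2.$$
Convexity now yields $\mathbb E_Q^s\|\Phi(\alpha-\alpha')\|_1\le2\sqrt{1-c_1^2}$. $\square$

The next lemma follows the submartingale argument of [12]. We replace the fidelity by the order-$1/2$ quantity of Hirche and Tomamichel [21]. It is built from trace norms, so Lemma 7 gives it a strict gain.

**Lemma 8.** For each $m<\infty$ there are $\tau,\epsilon_0>0$ and an integer $n$ with the following property. Let $\epsilon\le\epsilon_0$. From time $s$, let the normalized filters $\alpha_t$ and $\sigma_t$ follow $\Phi$ and $\Phi'$, with the record generated by $\alpha_t$. Let $s_k=s_0+k\tau$, where $s_0\ge s$. If
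$$\mathbb E^s\operatorname{tr}\alpha_{s_k}\mathcal W\le m,\qquad \mathbb E^s\operatorname{tr}\sigma_{s_k}\mathcal W\le m\qquad(0\le k\le n),$$
then $\mathbb E^s\|\alpha_{s_n}-\sigma_{s_n}\|_1\le1/2$.

*Proof.* For positive $X,X'$ define
$$\mathsf m(X,X')=\tfrac12(\operatorname{tr}X+\operatorname{tr}X'-\|X-X'\|_1),\qquad \mathsf A(X,X')=\frac14\int_0^\infty\mathsf m(X,\lambda X')\lambda^{-3/2}\mathrm d\lambda.$$
We have $0\le\mathsf m\le\min(\operatorname{tr}X,\operatorname{tr}X')$ and $\int_0^\infty\min(x,\lambda y)\lambda^{-3/2}\mathrm d\lambda=4\sqrt{xy}$. It follows that $\mathsf A(X,X')\le(\operatorname{tr}X\operatorname{tr}X')^{1/2}$, that $\mathsf A(xX,yX')=\sqrt{xy}\,\mathsf A(X,X')$, and that
$$|\mathsf A(X,X')-\mathsf A(X,X'')|\le(\operatorname{tr}X\,\|X'-X''\|_1)^{1/2}. \tag{15}$$

Let $\alpha,\sigma$ be states, and put $x=\|\alpha-\sigma\|_1$. For $\lambda\in[1-x/4,1]$, the positive and negative parts of $\alpha-\lambda\sigma$ have traces $x_+\ge x_-\ge x/4$, and $\mathsf m(\alpha,\lambda\sigma)=\lambda-x_-$. Together with (15), this gives
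$$x^2/64\le1-\mathsf A(\alpha,\sigma)\le\sqrt x. \tag{16}$$

Fix $\eta\in(0,1)$. Call a pair of states *good* if $x\ge\eta$ and both have mean $\mathcal W$ at most $m/\eta$. As $(\alpha,\sigma)$ ranges over the good pairs and $\lambda$ over $[1-x/4,1]$, the normalized positive and negative parts of $\alpha-\lambda\sigma$ range over a compact set. Take $\tau$ and $c_*$ from Lemma 7 for this set, and let $\Phi$ denote a step of length $\tau$.

For a good pair and these $\lambda$, we get $\mathbb E_Q\|\Phi(\alpha-\lambda\sigma)\|_1\le\|\alpha-\lambda\sigma\|_1-c_*x_-$. For every pair and every $\lambda$, the mean trace norm does not increase. Integrating over $\lambda$ gives
$$1\ge\mathbb E_Q\mathsf A(\Phi\alpha,\Phi\sigma)\ge\mathsf A(\alpha,\sigma)+g\,1_{\rm good},\qquad g=c_*\eta^2/128. \tag{17}$$

Write $\mathsf A_k=\mathsf A(\alpha_{s_k},\sigma_{s_k})$ and $d_k=\mathbb E_Q^{s_k}\|(\Phi-\Phi')\sigma_{s_k}\|_1$. Homogeneity, the Cauchy–Schwarz inequality, (15) and (17) imply
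$$(\mathbb E^{s_k}\mathsf A_{k+1}^2)^{1/2}\ge\mathbb E_Q^{s_k}\mathsf A(\Phi\alpha_{s_k},\Phi'\sigma_{s_k})\ge\mathsf A_k+g\,1_{\rm good}-\sqrt{d_k}.$$
Hence $\mathbb E^{s_k}\mathsf A_{k+1}^2\ge\mathsf A_k^2+g^21_{\rm good}-2\sqrt{d_k}$.

Let $q_k=\mathbb E^s(1-\mathsf A_k^2)$. By (16) and Markov's inequality, the pair at time $s_k$ is good with conditional probability at least $q_k-4\sqrt\eta$. By Lemma 6(d), $\mathbb E^sd_k\le c\epsilon\tau\sqrt{1+m}$. Iteration gives
$$q_n\le(1-g^2)^n+4\sqrt\eta+2g^{-2}\big(c\epsilon\tau\sqrt{1+m}\big)^{1/2}.$$
Choose first $\eta$, then $n$ and $\epsilon_0$, so that $q_n\le1/256$. The claim follows from (16). $\square$

### 3.5 Proof of Theorem 4

Let $\rho_t$ and $\sigma_t$ be the augmented filters for $S$ and $S'$, and put $\Delta_t=\mathbb E\|\rho_t-\sigma_t\|_1$. Let $m$ exceed the constants in Lemma 6(b) and (c) by $2$, and take $\tau,n,\epsilon_0$ from Lemma 8. We may assume that $\epsilon\le\min(\epsilon_0,1)$, since otherwise (5) is trivial for large $K$.

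*A contraction over one long step.* Fix $s\ge0$ and $R\ge1$. Put $R'=R+n\tau$ and $t=s+R'$. For Hermitian $X$, define the $\mathcal Y_s$-measurable seminorm
$$\mathsf e(X)=\mathbb E_Q^s\big\|\Phi_{t,s}X-(\operatorname{tr}\Phi_{t,s}X)\,\sigma_t\big\|_1\le2\|X\|_1.$$
For a state $\alpha$, the quantity $\mathsf e(\alpha)$ is the mean distance from $\sigma_t$ to the exact filter started in $\alpha$, under the law of the latter. In particular, $\Delta_t=\mathbb E\,\mathsf e(\rho_s)$. Since $\Phi'_{t,s}\sigma_s$ is proportional to $\sigma_t$, Lemma 6(a) and (d) give
$$\mathbb E\,\mathsf e(\sigma_s)\le2\,\mathbb E\,\mathbb E_Q^s\|(\Phi_{t,s}-\Phi'_{t,s})\sigma_s\|_1\le cR'\epsilon. \tag{18}$$

Let $\Pi$ be the spectral projection on $\mathfrak h$ of $\sum_{k=0}^n\mathcal W_{R+k\tau}$ onto $[0,1]$. It has finite rank, because $T_R$ is invertible on $\mathfrak k$. Every state satisfies $\|\alpha-\Pi\alpha\Pi\|_1\le2(\operatorname{tr}\alpha(I-\Pi))^{1/2}$. With $X=\rho_s-\sigma_s$, Lemma 6(a) therefore gives
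$$\mathbb E\|X-\Pi X\Pi\|_1\le cR^{-\beta_1}. \tag{19}$$
Write $\Pi X\Pi=x_+\alpha_+-x_-\alpha_-$, with states $\alpha_\pm$ supported in the range of $\Pi$. The coefficients are nonnegative and satisfy $x_++x_-\le\|X\|_1\le2$.

For each sign, consider the admissible law that is the true law until time $s$ and is generated by $\alpha_\pm$ afterwards. Take $s_k=s+R+k\tau$. By Lemma 6(c) and the choice of $\Pi$, the filter started in $\alpha_\pm$ satisfies the moment condition of Lemma 8. By Lemma 6(b) and Markov's inequality, so does $\sigma$, except on an event in $\mathcal Y_s$ of probability at most $cR^{-2\beta_1}$. Outside this event, $\mathsf e(\alpha_\pm)\le1/2$.

The triangle inequality for $\mathsf e$, with (18) and (19), now gives
$$\Delta_{s+R'}\le\tfrac12\Delta_s+c\,(R^{-\beta_1}+R\epsilon). \tag{20}$$

*Iteration.* From (20),
$$\Delta_t\le2^{1-\lfloor t/R'\rfloor}+c(R^{-\beta_1}+R\epsilon).$$
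Choose $R=\min\{\epsilon^{-1/(1+\beta_1)},(1+t)^{\beta/\beta_1}\}$. This gives $\Delta_t\le c(\epsilon^{\beta/(1+\beta)}+(1+t)^{-\beta})$.

If $t_0=0$ and the initial states agree, the argument for (18) gives $\Delta_u\le cR'\epsilon$ for $u\le R'$. The first term in the iterated bound can then be dropped, and we choose $R=\epsilon^{-1/(1+\beta_1)}$. Taking partial traces and using Lemma 5 proves the theorem for rational spectra.

*General spectra.* Rational spectra are dense in the norm of (1). To see this, cut off $S$ smoothly at high frequencies, multiply $C$ by $e^{-\eta|t|}$ with $\eta$ small, and replace the Fourier integral by a Riemann sum. The result is a sum of Lorentzians, with nonnegative weights if $S\ge0$. The approximants of $S$ and $S'$ eventually lie in $\mathcal S(r,M+1,\kappa/2)$, and their series (2) converge almost surely.

For fixed $t$, their likelihoods and log-likelihoods are bounded in $L^2(Q)$, because the drifts are bounded. The limiting likelihoods are therefore positive probability densities. Write the left side of (5) as $\mathbb E_Q[\operatorname{tr}\varrho_S(t)\,\|\hat\rho_S(t)-\hat\rho_{S'}(t)\|_1]$ and apply Fatou's lemma. $\square$

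## 4 Application to steady states and filter design

Throughout this section, Assumption 2 is in force.

### 4.1 Steady states

**Corollary 9.** Let $H_t$ be constant, $r>1$ and $0<\beta<r-1$. For each $S\in\mathcal S(r,M,\kappa)$, the unconditional principal state $\rho_S(t)$ converges to a state $\rho_S^\infty$ that does not depend on the initial state. For $S,S'$ in this class and equal initial states,
$$\|\rho_S(t)-\rho_S^\infty\|_1\le K(1+t)^{-\beta},\qquad \sup_{0\le t\le\infty}\|\rho_S(t)-\rho_{S'}(t)\|_1\le K\|S-S'\|_{L^2}^{\beta/(1+\beta)}.$$

*Proof.* Append $L$ to the $z_j$ as a Markovian component and take the probe to be zero. The filter is then the unconditional state. Theorem 4 with $S'=S$ and $t_0=-u$ bounds $\|\rho_S(t+u)-\rho_S(t)\|_1$ uniformly in $u$, for any two initial states. This proves convergence and uniqueness. The second bound is the last assertion of Theorem 4. $\square$

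### 4.2 The number of ancillary oscillators

**Corollary 10.** Suppose that the only nonzero entry of $S$ is $S_{11}(\omega)=\lambda\omega^\mu e^{-\omega}1_{\omega>0}$, where $\lambda>0$ and $\mu>1/2$. For $0<\varepsilon<1/2$, there is a directly coupled ancilla with $O(\log^2(1/\varepsilon))$ oscillators whose correctly initialized whitening filter has mean error at most $\varepsilon$ at all times, under every feedback law.

*Proof.* We use the rotated trapezoidal rule, as in [6,8]. Fix $1<r<\mu+1/2$. For $t\ge0$,
$$C(t)=\frac\lambda{2\pi}\int_{\mathbb R}\omega^{\mu+1}e^{-\omega(1+\mathrm it)}\mathrm dx,\qquad\omega=e^{x-\mathrm i\pi/4}.$$
In the strip $|\operatorname{Im}x|\le\pi/8$ we have $\operatorname{Re}\,\omega(1+\mathrm it)\ge c|\omega|(1+t)$. The trapezoidal rule with step $\ell$ therefore has error $O(e^{-c/\ell}(1+t)^{-\mu-1})$, and the same holds for two time derivatives [22].

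Keep the $O(\ell^{-2})$ nodes with $|x|\le1/\ell$. In $L^2((1+t)^{2r}\mathrm dt)$, a discarded term and its first two derivatives have norm $O(\ell e^{(\mu+1/2-r)x})$ for $x<0$. For $x>0$ the decay is faster than exponential. Thus the total error and its first two derivatives have weighted norm at most $\eta=O(e^{-c/\ell})$.

Add a multiple of $e^{-t}$, of size $O(\eta)$, so that the error vanishes at $t=0$. Extend to $t<0$ by Hermitian symmetry. Two integrations by parts bound the spectral error by $c\eta/(1+\omega^2)$. Adding this Lorentzian gives a nonnegative rational spectrum within $O(\eta)$ of $S$ in the norm of (1).

By the spectral factorization theorem of [1], this spectrum is realized by $O(\ell^{-2})$ oscillators. Apply Theorem 4 with $1/\ell$ a large multiple of $\log(1/\varepsilon)$. $\square$

The Ohmic case is $\mu=1$, and there is no restriction on $\lambda$.

### 4.3 A finite-dimensional filter

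**Corollary 11.** Let $S\in\mathcal S(r,M,\kappa)$ with $r>1$, and let the initial state be known. For every $\varepsilon>0$, two Fock-truncated whitening filters, restarted alternately, estimate $\hat\rho_S(t)$ with mean error at most $\varepsilon$ at all times, under every feedback law.

*Proof.* Choose a rational $S'$ and a time $R$ such that the right side of (5) at $t=R$ is at most $\varepsilon/2$. Start a copy of the filter for $S'$ at each time $kR$, and use it on $[(k+1)R,(k+2)R]$. The first copy is correctly initialized and is also used on $[0,R]$. By Theorem 4 the error is at most $\varepsilon/2$, and only two copies run at any time.

Each copy runs for time $2R$. By (4), its truncation error tends to zero under its own law. On such an interval, the conditional density of the true law with respect to that law has second moment at most $e^{cR}$, since both drifts are bounded. The Cauchy–Schwarz inequality shows that a single sufficiently large cutoff works for every $k$. $\square$

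## 5 A system at the threshold

### 5.1 The model

Take a three-level system with $H_t=0$, $L=0$ and
$$z_1=|0\rangle\langle1|,\qquad z_2=|2\rangle\langle2|,\qquad z_3=|2\rangle\langle1|,\qquad z_4=\sqrt{\zeta}\,|0\rangle\langle2|.$$
Let the only nonzero entries of $C$ be
$$C_{12}(t)=C_{21}(t)=\frac{\sqrt T}{20\,(T+|t|)^{3/2}},\qquad T=1.6\times10^5,\qquad\zeta=\frac1{4000\,T}. \tag{21}$$
Assumption 2 follows by using $I$, $z_1$ and $z_4$. Since $\int_{\mathbb R}C_{12}=1/5$, we have $I+S\ge\frac45I$. Thus $S\in\mathcal S(r,M_r,4/5)$ for every $r\in(1/2,1)$.

**Theorem 12.** *For this system, the initial state $|0\rangle$ is stationary. From the initial state $|2\rangle$,*
$$\frac1t\int_0^t\langle2|\rho_S(u)|2\rangle\,\mathrm du\ge\frac{39}{80}\qquad\text{for every }t>0. \tag{22}$$
*Consequently, if $S'$ is any rational spectrum in any class of Definition 1, then for at least one of these two initial states*
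$$\limsup_{t\to\infty}\frac1t\int_0^t\|\rho_S(u)-\rho_{S'}(u)\|_1\,\mathrm du\ge\frac{39}{80}.$$

The level $|2\rangle$ acts as a latch. While it is occupied, it emits a coherent field into the environment. After it empties, the remaining field can excite $|1\rangle$ and restore it. This field decays like $t^{-1/2}$, so the restoration rate decays like $1/t$, which is just enough. The role of the logarithmic divergence resembles that in inverse-square percolation [23].

### 5.2 Reduction to a switching process

All the maps involved preserve operators that are block diagonal with respect to $\operatorname{span}\{|0\rangle,|1\rangle\}\oplus\mathbb C|2\rangle$. Expand the propagator in the jumps $z_3$ and $z_4$. Each sequence of jumps defines a path $n_t\in\{0,1\}$, with $n_t=1$ in the second block. We say that the latch is *on* when $n_t=1$.

In (2), a commutator with $z_2$ vanishes on block-diagonal operators, and an insertion of $z_2$ at time $s$ multiplies by $n_s$. The remaining pairs sum to the Dyson series of the generator
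$$f(t)\,[z_1-z_1^\dagger,\cdot],\qquad f(t)=\int_0^tC_{12}(t-s)n_s\,\mathrm ds\in[0,\tfrac1{10}].$$
Thus $n_t$ is exactly a classical switching process, and $\langle2|\rho_S(t)|2\rangle=\mathbb En_t$.

The latch switches off at rate $\zeta$, leaving the system in $|0\rangle$. While it is off, let $P$ be the conditional population of $|1\rangle$ and let $X=-\operatorname{Re}\langle z_1\rangle$. The latch switches on at rate $P$. Starting from $X=P=0$,
$$\dot X=f(1-2P)-X+PX,\qquad\dot P=2fX-2P+P^2,\qquad X^2\le P.$$
Since $\dot P\le2f\sqrt P-P$, we have $P\le1/25$. Hence $X\ge0$ and $\dot X\ge0.92f-X$. If the latch has been off for at least one unit of time, and $f\ge f_*$ during the last unit, it follows that
$$P\ge X^2\ge f_*^2/4. \tag{23}$$

Let $w_t=\int_0^t(2n_s-1)\mathrm ds$. This function rises at unit speed while the latch is on and falls at unit speed while it is off.

**Lemma 13.** Let $h>0$. From any stopping time at which the latch is on, $w$ gains $h$ within time $2h$ with conditional probability at least $39/40$.

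*Proof.* For $h\le T$, the latch stays on for time $h$ with probability at least $1-\zeta T$. It therefore suffices to prove the claim for $h>T$, assuming it for all heights at most $h/2$.

Measure time and height from the given stopping time. An *excursion* begins when the latch switches off with $w$ at its running maximum. It ends when $w$ regains that maximum. Excursions begin at rate $\zeta$ per unit increase of the maximum.

*The length of one excursion.* Consider an excursion that begins at height $y\in[T,h]$, and let $D$ be its duration. For each $x\le y$, the latch was on during at least half of the preceding $x$ units of time. Since $C_{12}$ is decreasing on $[0,\infty)$, the field at elapsed time $u\le y/2$ satisfies
$$f\ge\frac12\int_u^{u+y}C_{12}(x)\,\mathrm dx\ge\frac1{20}\Big(1-\sqrt{3/5}\Big)\sqrt{\frac T{T+u}}\ge\frac1{100}\sqrt{\frac T{T+u}}.$$
By (23), the latch then switches on at rate at least $4/(T+u)$, except during the first unit of each off period.

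Divide the excursion into cycles, starting from elapsed time $U_0=0$. In cycle $j$, let $U_j'$ be the smaller of $y/2$ and the first time at or after $U_j$ when the latch is on. The bound on the switching rate gives
$$\Pr(U_j'>u\mid\text{past at }U_j)\le\Big(\frac{T+U_j+1}{T+u}\Big)^4\qquad(u\ge U_j+1).$$
Consequently,
$$\mathbb E\big[(T+3U_j')^2\mid\text{past at }U_j\big]\le18(T+U_j+1)^2\le20(T+U_j)^2.$$

If $U_j'=y/2$, stop. Otherwise the latch is on, and $w$ is at most $U_j'\le h/2$ below its maximum. By the induction hypothesis, the excursion ends by time $3U_j'$ with conditional probability at least $39/40$. If it has not ended by then and $3U_j'<y/2$, begin the next cycle at $U_{j+1}=3U_j'$.

In the last cycle, $\min(D,y/2)\le3U_j'$. Summing over cycles gives
$$\mathbb E\big(T+\min(D,y/2)\big)^2\le T^2\sum_{j\ge0}20\Big(\frac{20}{40}\Big)^j=40T^2. \tag{24}$$
This bound holds conditionally on the past at the start of the excursion.

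*All excursions together.* The function $w$ reaches $h$ within time $2h$ unless one of the following occurs.

1. An excursion begins below height $T$. This has probability at most $\zeta T$.
2. An excursion at some height $y\in[T,h]$ has $D>y/2$. By (24), this has probability at most $\zeta\int_0^\infty40T^2(T+y/2)^{-2}\mathrm dy=80\zeta T$.
3. The sum of $\min(D,y/2)$ over excursions at heights in $[T,h]$ exceeds $h$. By (24), this sum has mean at most $7T\zeta h$, so the probability is at most $7\zeta T$.

The total is at most $88\zeta T<1/40$. $\square$

**Proof of Theorem 12.** From $|0\rangle$ we have $f=0$ and $P=0$, so the state never changes. From $|2\rangle$, apply Lemma 13 with $h=t/2$. With probability at least $39/40$, the latch is on for at least half of $[0,t]$. This proves (22).

The two exact trajectories therefore have time-averaged trace distance at least $39/40$. A rational $S'$ has an exponentially decaying correlation function, so Theorem 4 applies to it, and its two trajectories merge. The last assertion follows from the triangle inequality. $\square$

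## 6 Conclusions

We have determined the decay exponent that guarantees infinite-horizon accuracy of whitening filters, for finite-dimensional systems that have a white-noise floor and satisfy Assumption 2. For spectra in the classes (1) with $r>1$, filters forget their initial states and tolerate errors in the spectrum uniformly in time, at any coupling strength and under bounded feedback. At decay $t^{-3/2}$, a three-level system can retain its initial condition forever, and no rational model with a white floor reproduces this.

Several questions remain open. The constant $K$ comes from a compactness argument and is not explicit. The example in Section 5 uses two cross-correlated noise components, and only its total spectrum $I+S$ is positive. We have not shown that $3/2$ is also the threshold for a single nonnegative colored spectrum. The weighted class with $r=1$ is covered by neither theorem. Finally, Corollary 11 uses restarts, and it would be useful to know whether a single truncated filter suffices.
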